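# Dynamical systems that are robust everywhere. Relating PSPACE and PTIME to the loss of precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc and Bournez proved that reachability is in PSPACE for dynamical systems that tolerate noise of size $2^{-p(n)}$, with $p$ a polynomial, and that this characterizes PSPACE. Their hard systems emulate Turing machines step by step, and the tolerance to noise is derived from the emulation.

We require that every trajectory perturbed by $2^{-p(n)}$, from any real initial point, remain within $2^{-n}$ of the exact one for all time. We consider Lipschitz, polynomial time computable dynamics on a compact convex domain, and reachability of balls with a factor 2 of tolerance on the radius. We prove that this problem is still PSPACE-complete for a fixed system. One can take $p(n)=O(n)$ for a polynomial map, or a cubic differential equation, on a box. For every $\theta>0$, one can take $p(n)=(2+\theta)n+O(1)$ for a quadratic map on a convex semi-algebraic set, and $p(n)=n+O(n^\theta)$ for a $C^1$ map on a box.

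The last two bounds are close to optimal unless PTIME = PSPACE. For maps, the problem is in PTIME when $p(n)=n+O(\log n)$, and also when the map is $C^2$ and $p(n)\le(2-\theta)n+O(1)$.

## I. Introduction

Reachability is undecidable for very simple dynamical systems over the reals. Asarin and Bouajjani [4] showed that it becomes decidable when it is insensitive to infinitesimal noise. Blanc and Bournez [7, Theorems 35 and 36] made this quantitative. For a Lipschitz, polynomial time computable map of a box, reachability between rational points of size $n$ is in PSPACE if it is unchanged by noise of size $2^{-p(n)}$, for some polynomial $p$. Conversely, they reduce every PSPACE language to robust reachability for a piecewise affine map (PAM).

*Motivation related to verification:* one may hope that a stronger robustness assumption makes verification easy. A natural one is that noise of size $2^{-p(n)}$ never moves any trajectory by more than $2^{-n}$, whatever the initial point and the elapsed time. We call such a system *uniformly $p$-robust*. The difference $p(n)-n$ is the number of bits lost by a simulation of unbounded duration. This is a quantitative form of chain continuity [1], close to incremental input-to-state stability [3]. How small must the loss be before reachability becomes tractable?

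*Motivation related to models of computation:* the last section of [7] asks for better characterizations of PSPACE by ordinary differential equations (ODEs) on a compact domain. One defect it notes in an earlier emulation is that robustness holds only near encoded configurations. Uniform robustness removes this defect, but it excludes the usual constructions. All trajectories of a uniformly robust system converge to one fixed point (Lemma 11), so there cannot be two stable answers. Moreover, a continuous PAM of a box that is uniformly robust can be verified in polynomial time (Theorem 17).

*Related work and main results:* characterizations of PSPACE by ODEs appear in [10] and [8]. Blanc [6] proves completeness results in which the robust system is part of the input. The closest result is due to Bournez [9]: one polynomial field on a compact box has a PSPACE-complete prediction problem under exponentially small noise, for its flow and for its Euler schemes. That guarantee concerns trajectories from prescribed initial points, with the input and a scale kept as exact frozen parameters. Here, every coordinate is perturbed and every initial point is allowed.

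Our main result is Theorem 13, and Theorem 17 shows its limits. In the table, $\theta>0$ is arbitrarily small.

| Uniformly $p$-robust maps | One is PSPACE-complete with | All are in PTIME with |
|---|---|---|
| Lipschitz, on a box | $p=n+O(n^\theta)$ | $p=n+O(\log n)$ |
| $C^2$, on a box | $p=(2+\theta)n+O(1)$ | $p\le(2-\theta)n+O(1)$ |
| quadratic, on a convex body | $p=(2+\theta)n+O(1)$ | $p\le(2-\theta)n+O(1)$ |
| polynomial, on a box | $p=O(n)$ | $p\le(2-\theta)n+O(1)$ |
| continuous PAM, on a box | | any $p$ |

These results concern reachability of balls with a gap, as in $\delta$-decidability [12] and the plotting problem of [7]. We make no claim about exact point-to-point reachability.

Our systems multiply exponentially many permutations, following Barrington [5] and Cai and Furst [11]. Section II recalls this. Sections III and IV carry out the product with rotations, each driven by the previous ones, so that errors grow only polynomially with time at every point. Section V adds a slow damping and proves the main theorem. Section VI gives the polynomial time cases, and Section VII treats ODEs.

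Several ingredients have other sources. Kawamura [14] obtained PSPACE-hardness from computations with restricted feedback, for ODEs with a general polynomial time right-hand side. Barrington's programs were run with rotations in [2]. Quadratic rotors are used as gates by Tao [15]. Our sign gate is an instance of the adiabatic theorem [13], and Lemma 7 is a Carleman-type lifting.

*Preliminaries:* $|\cdot|$ is the Euclidean norm or its operator norm, and $\overline B(y,r)$ is a closed ball. For a word $w$, $|w|$ is its length. A *body* is a compact convex set with non-empty interior. A *system* $\mathcal P=(X,f)$ is a Lipschitz map $f$ from a body $X$ to itself, such that $f(x)$ can be approximated within $2^{-q}$ in time polynomial in $q$ and the size of the rational point $x\in X$. Systems are fixed, not part of the input. The constants written $C$ or $O(\cdot)$ never depend on the input, the time or the initial point.

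## II. About products of permutations

Let $\mathfrak A_5$ be the group of even permutations of five points. We recall the proof of the following known fact.

**Lemma 1** ([5], [11]). *Let $\mathcal L\in\mathrm{PSPACE}$. One can compute in polynomial time a power of two $I$ from $w$, and $g(w,i)\in\mathfrak A_5$ from $w$ and $0\le i<I$, such that $g(w,I-1)\cdots g(w,0)$ is $(1\,2\,3\,4\,5)$ if $w\in\mathcal L$, and the identity otherwise.*

*Proof.* Reduce $w$ to a quantified Boolean formula $\exists x_1\forall x_2\cdots\forall x_{2m}\,\phi$. Its value is that of the complete binary NAND tree of depth $2m$ with leaves $\phi(x)$.

To each node $u$ and 5-cycle $\alpha$ we attach a word $W(u,\alpha)$ over $\mathfrak A_5$, whose product is $\alpha$ if $u$ is true and the identity otherwise. For a leaf, this is one letter. The commutator of $(1\,2\,3\,4\,5)$ and $(1\,3\,5\,4\,2)$ is a 5-cycle. So, by conjugation, $\alpha^{-1}=\beta\gamma\beta^{-1}\gamma^{-1}$ for some 5-cycles $\beta,\gamma$. If $u$ has children $u_0,u_1$, take
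$$W(u_0,\beta)\,W(u_1,\gamma)\,W(u_0,\beta^{-1})\,W(u_1,\gamma^{-1})$$
and multiply the last letter on the right by $\alpha$. The word of the root has $I=4^{2m}$ letters. Each is found by following the base 4 digits of its position. ∎

A *bounded formula* is built from inequalities $P(x_1,\dots,x_r)>0$, with $P$ an integer polynomial, by Boolean connectives and bounded quantifiers. A quantifier $\exists j<x$ or $\forall j<x$, where $x$ is a variable, ranges over the integers $0\le j<x$.

**Lemma 2.** *There is a fixed bounded formula $\Psi$ with the following property. From $w$ and $\alpha\in\mathfrak A_5$, one can compute in polynomial time $c(w,\alpha)\in\mathbb N^6$ such that, for $i\in\mathbb N$, $\Psi(i,c(w,\alpha))$ holds iff $i<I$ and $g(w,i)=\alpha$.*

*Proof.* The Cook–Levin construction gives a CNF with $v\ge\log_2I$ variables and $m$ clauses such that, for $i<I$, we have $g(w,i)=\alpha$ iff the CNF is satisfied by the bits of some $y<2^v$ with $y\equiv i\pmod I$.

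Put $V=2^v$, $W=2^{vm}$ and $E=\sum_{l<m}2^{vl}$. Let $C^+$ (respectively $C^-$) be the sum of the $2^{vl+j}$ such that variable $j$ occurs positively (respectively negatively) in clause $l$. Take $c=(I,V,W,E,C^+,C^-)$.

Write $\mathrm{Bit}(y,R)$ for $\exists a<W\,\exists b<W\,(b<R\wedge y=(2a+1)R+b)$. When $y<W$ and $R$ is a power of two, this reads the bit of $y$ of weight $R$. Divisibility and congruence are expressed similarly. Then $\Psi$ says that $i<I$ and that some $y<V$ with $y\equiv i\pmod I$ satisfies the following: for every $P<W$ with $P\mid W$ and $\mathrm{Bit}(E,P)$, there is $R<V$ with $R\mid V$ and
$$\big(\mathrm{Bit}(y,R)\wedge\mathrm{Bit}(C^+,PR)\big)\vee\big(\neg\mathrm{Bit}(y,R)\wedge\mathrm{Bit}(C^-,PR)\big).$$
Indeed, $P$ ranges over the clauses and $R$ over the variables. ∎

## III. Cascades of rotations

**Definition 3** (Cascade). A *cascade* is an ODE in vector variables $z_1,\dots,z_k$, called *blocks*, of the form
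$$z_i'=A_i(z_1,\dots,z_{i-1})\,z_i,$$
where each $A_i$ is a skew-symmetric matrix of polynomials with rational coefficients.

Each $|z_i|$ is constant, so solutions exist for all time. A block with $A_i=0$ stores constants given by the initial condition. Two cascades put side by side form a cascade.

**Definition 4** (Generable signal). A *signal* is a family $s=(s_w)$ of measurable real functions on $[0,1]$, indexed by words. It is *generable* if there are a cascade, a rational polynomial $P$, a bound $M=2^{\mathrm{poly}(|w|)}$ and an algorithm with the following property. Given $w$ and $q$, the algorithm outputs in time $\mathrm{poly}(|w|+q)$ a rational initial condition for which $\tilde s(t)=P(z(t))$ satisfies
$$\int_0^1|\tilde s-s_w|\le2^{-q},\qquad |\tilde s|\le M,\qquad |s_w|\le M.$$
The signal is *strongly generable* if, moreover, $\sup|\tilde s-s_w|\le 2^{-q}$.

The cascade depends neither on $w$ nor on $q$, and $M$ does not depend on $q$. Below, $N=N_w$ is any positive integer computable from $w$ in polynomial time.

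**Lemma 5.**

1. *Polynomial time computable real constants $c_w$ bounded by $2^{\mathrm{poly}(|w|)}$ are generable, and so is $\sin(\pi Nt)$.*
2. *Sums and products of generable signals are generable.*
3. *If $s$ is generable, then $N\int_0^ts$ is strongly generable.*
4. *If $s$ is generable, and $\{t:|s_w(t)|\le\gamma\}$ has measure at most $\gamma$ for all $0<\gamma<1/2$, then $\operatorname{sign}s$ is generable.*
5. *$\lfloor Nt\rfloor$ is generable.*

*Proof.* 1) Store rational approximations of $c_w$ and $\pi N$. Rotate a planar block at the latter speed, starting from $(1,0)$.

2) Put the cascades side by side. For products, use $|\tilde s_1\tilde s_2-s_1s_2|\le M(|\tilde s_1-s_1|+|\tilde s_2-s_2|)$.

3) Store $\varepsilon$ and $N/\varepsilon$. Append a planar block that starts from $(1,0)$ and rotates at speed $\varepsilon\tilde s$. This gives $(N/\varepsilon)\sin(\varepsilon\int_0^t\tilde s)$. It is bounded by $NM$, and it is within $N(\varepsilon^2M^3+\int_0^1|\tilde s-s|)$ of $N\int_0^ts$.

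4) Let $\gamma=2^{-q-4}$, and take $\tilde s$ with $\int_0^1|\tilde s-s|\le\gamma^2$. Outside a set of measure at most $3\gamma$, we have $|s|>2\gamma$ and $|\tilde s-s|\le\gamma$. Put $b=(\tilde s,\gamma^2,0)\in\mathbb R^3$ and $\nu=b/|b|$. Outside the same set, $|\nu_1-\operatorname{sign}s|\le\gamma$.

Append the block $v'=\kappa\,b\times v$, where $\kappa$ is a stored constant and $v(0)$ is a rational vector within $\gamma$ of $\nu(0)$. Let $y=-(b\times\nu')/|b|^2$. Since $b\cdot\nu'=0$, we have $b\times y=\nu'$. Hence $e=v-\nu-y/\kappa$ satisfies
$$e'=\kappa\,b\times e-y'/\kappa.$$
The first term preserves the norm, so
$$\sup|v-\nu|\le\gamma+(2\sup|y|+\sup|y'|)/\kappa.$$
The functions $\tilde s,\tilde s',\tilde s''$ are fixed polynomials in blocks of constant norm, and $|b|\ge\gamma^2$. So $y$ and $y'$ are bounded by $2^{\mathrm{poly}(|w|+q)}$, and some $\kappa=2^{\mathrm{poly}(|w|+q)}$ gives $\sup|v-\nu|\le2\gamma$. Then $|v_1|\le2$ and $\int_0^1|v_1-\operatorname{sign}s|\le 3\gamma+9\gamma\le2^{-q}$.

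5) The set where $|\sin(\pi Nt)|\le\gamma$ has measure $\frac2\pi\arcsin\gamma\le\gamma$. So $s=\operatorname{sign}\sin(\pi Nt)$ is generable. Almost everywhere,
$$\lfloor Nt\rfloor=Nt-\tfrac12-s(t)\Big(N\int_0^ts-\tfrac12\Big).\qquad∎$$

A *step signal on the grid $N$* is a generable signal with integer values that is constant on each *slot* $[i/N,(i+1)/N)$. We write $[\Phi]\in\{0,1\}$ for the truth value of $\Phi$.

**Lemma 6.** *If $\Phi$ is a bounded formula and $x=(x_1,\dots,x_r)$ are step signals on the grid $N$, then so is $[\Phi(x)]$.*

*Proof.* We use induction on $\Phi$, for all signals and grids at once. For an inequality, $[P(x)>0]=\frac12+\frac12\operatorname{sign}(P(x)-\frac12)$. Boolean connectives are polynomials in truth values.

It remains to treat $\exists j<x_1\,\Theta(j,x)$. It suffices to generate the number of witnesses $S=\#\{0\le j<x_1:\Theta(j,x)\}$, and then take $[S>0]$.

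Let $M$ bound $|x_1|$. Consider signals indexed by pairs $(w,K)$, with $K\ge2M$ written in binary. Put
$$j(t)=\lfloor NKt\rfloor-K\lfloor Nt\rfloor,\qquad \bar\jmath(t)=K-1-j(t).$$
These signals and $x$ are step signals on the grid $NK$. By induction,
$$G=[j<x_1]\,[\Theta(j,x)]-[\bar\jmath<x_1]\,[\Theta(\bar\jmath,x)]$$
is generable. So $S_K=NK\int_0^tG$ is strongly generable.

Each slot of the grid $N$ consists of $K$ small slots. The signal $S_K$ rises from $0$ to $S$ during the first $M$ of them, stays at $S$, and returns to $0$ during the last $M$. Thus $0\le S_K\le M$ and $\int_0^1|S_K-S|\le2M^2/K$.

Given $q$, take $K=2^{q+2}M^2$ and approximate $S_K$ uniformly within $2^{-q-1}$. The result is within $2^{-q}$ of $S$ in integral norm. It is bounded by $M+1$, independently of $q$. ∎

## IV. Embedding PSPACE in a quadratic cascade

A cascade is *quadratic* if the entries of the $A_i$ are linear forms. We then write it $z'=Q(z)$, and write $\varphi_\sigma$ for its flow. The field $Q$ is homogeneous of degree 2, and $z\cdot Q(z)=0$.

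The Jacobian $DQ(z)$ is block lower triangular, with diagonal blocks $A_i(z)$. Along a trajectory in the unit ball, a solution $v$ of the variational equation therefore satisfies $|v_i(\sigma)|\le|v_i(0)|+C\int_0^\sigma\sum_{j<i}|v_j|$. By induction on $i$, if there are $k$ blocks,
$$\varphi_\sigma\text{ is }C(1+\sigma)^k\text{-Lipschitz on the unit ball.}\tag{1}$$

**Lemma 7.** *For every cascade, there are a quadratic cascade and a rational polynomial map that sends solutions of the first to solutions of the second and leaves the last block unchanged.*

*Proof.* Let $m\ge1$ bound the degrees of the $A_i$. Add a scalar block $z_0=1$, with $A_0=0$. The new blocks are the tensors $z_{i_1}\otimes\dots\otimes z_{i_m}$ with $0\le i_1\le\dots\le i_m<k$, ordered by $i_m$, followed by $z_k$.

Such a tensor is driven by the skew-symmetric matrix $\sum_l\mathrm{Id}\otimes\dots\otimes A_{i_l}\otimes\dots\otimes\mathrm{Id}$. After padding monomials with $z_0$, each $A_i$ becomes a skew-symmetric matrix of linear forms in the tensors whose indices are all less than $i$. ∎

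**Theorem 8** (Quadratic cascades decide PSPACE). *Let $\mathcal L\in\mathrm{PSPACE}$. There are a quadratic cascade on some $\mathbb R^d$, with $|A_i(z)|\le|z|/d$ for all $i$, and distinct basis vectors $e_+,e_-$, such that the following holds for each fixed rational $\eta\in(0,1/100]$.*

*One can compute in polynomial time an integer $T_0\ge1$ from $w$, and a rational vector $\xi$ from $w$ and any binary integer $T\ge T_0$, such that $1\le|\xi|\le2$ and*
$$|\varphi_\sigma(\xi/|\xi|)-e_w|\le\eta\quad\text{for }T/100\le\sigma\le100T.$$
*Here $e_w=e_+$ if $w\in\mathcal L$, and $e_w=e_-$ otherwise.*

*Proof.* The permutation matrix of $\alpha\in\mathfrak A_5$ is an element of finite order of $SO(5)$. So it equals $\exp\Omega_\alpha$, where $\Omega_\alpha$ is skew-symmetric and its entries are algebraic multiples of $\pi$. With the notation of Section II, let $N=10^5I$ and
$$\Omega(t)=N\sum_{\alpha\in\mathfrak A_5}[\Psi(\lfloor Nt\rfloor,c(w,\alpha))]\,\Omega_\alpha.$$
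The equation $u'=\Omega u$, with $u(0)=e_1$, applies $g(w,i)$ during slot $i<I$ and does nothing afterwards. So $u=e_w$ on $[10^{-5},1]$, where $e_+=e_2$ and $e_-=e_1$.

By Lemmas 5 and 6, the entries of $\Omega$ are generable. Generate a skew-symmetric $\tilde\Omega$ with $\int_0^1|\tilde\Omega-\Omega|\le\eta/2$. Append a last block $\tilde u'=\tilde\Omega\tilde u$, with $\tilde u(0)=e_1$. By skew-symmetry, $|\tilde u-u|\le\eta/2$ on $[0,1]$.

Lemma 7 gives a solution $(y,\tilde u)$ of a quadratic cascade. Multiplying the field by a small positive rational, and dividing $y$ by the same number, ensures $|A_i(z)|\le|z|/d$.

Take $T_0\ge\max(1,|y(0)|/\eta)$ and $H=200T$. Then $(y(\sigma/H)/H,\ \tilde u(\sigma/H))$ is a solution. Let $\xi$ be its initial point. The first part of this solution has constant norm at most $\eta/4$, so $1\le|\xi|\le1+\eta/4$. By homogeneity,
$$\varphi_\sigma(\xi/|\xi|)=\varphi_{\sigma/|\xi|}(\xi)/|\xi|.$$
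For $\sigma$ in the stated range, $\sigma/(|\xi|H)\in[10^{-5},1]$. The distance to $e_w$ is thus at most $\eta/2+\eta/4+\eta/4$. ∎

From now on, $\mathcal L$ is a fixed PSPACE-complete language, $Q$ is this cascade, and $k$ is its number of blocks. Note that $|Q(z)|\le|z|^2/d$.

## V. Discrete Time Dynamical Systems

An *$\varepsilon$-trajectory* of $(X,f)$ is a finite or infinite sequence in $X$ with $|x_{t+1}-f(x_t)|\le\varepsilon$. Precision functions $p:\mathbb N\to\mathbb N$ are non-decreasing and satisfy $p(n)\ge n$.

**Definition 9** (Uniform robustness). A system is *uniformly $p$-robust* if, for every $n$, every $2^{-p(n)}$-trajectory satisfies $|x_t-f^t(x_0)|\le2^{-n}$ for all $t$.

**Definition 10** (Ball problem). An input of $\mathrm{BALL}(\mathcal P)$ consists of rational points $x\in X$ and $y$, and of $n$ in unary. It is positive if the trajectory of $x$ meets $\overline B(y,2^{-n})$. It is negative if that trajectory avoids $\overline B(y,2^{1-n})$.

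Algorithms may answer anything on the other inputs, and reductions must not produce them. For a uniformly $p$-robust system, exact and $2^{-p(n)}$-perturbed reachability of $\overline B(y,2^{-n})$ agree on all positive and negative inputs. On these inputs, this is the robustness condition of [7], with a noise level independent of $x$ and $y$.

**Lemma 11** (Robust ⇒ initial points are forgotten). *If $(X,f)$ is uniformly $p$-robust, then*
$$\operatorname{diam}f^t(X)\le2^{-n}\quad\text{for }t\ge C\sum_{j\le n}2^{p(p(j))-j}.$$
*In particular, all trajectories converge uniformly to one fixed point.*

*Proof.* Let $\Lambda\ge1$ be a Lipschitz constant of $f$. If $|x-x'|\le2^{-p(i)}/\Lambda$, then $x,f(x'),f^2(x'),\dots$ is a $2^{-p(i)}$-trajectory. Hence
$$|x-x'|\le2^{-p(i)}/\Lambda\ \Longrightarrow\ |f^t(x)-f^t(x')|\le2^{-i}\text{ for all }t.\tag{2}$$

Now let $|x-x'|\le R$. Put $T=\lceil R\Lambda2^{p(p(j))}\rceil$ and $y_t=x+(t/T)(x'-x)\in X$. By (2) with $i=p(j)$, the sequence $(f^t(y_t))_{t\le T}$ is a $2^{-p(j)}$-trajectory from $x$. So $|f^T(x')-f^T(x)|\le2^{-j}$.

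Apply this with $j=0$ and $R=\operatorname{diam}X$, then with $j=1,\dots,n$ and $R=2^{1-j}$. Finally, the compact sets $f^t(X)$ are nested, so they shrink to a fixed point. ∎

**Theorem 12** (Polynomially robust ⇒ PSPACE). *If $\mathcal P$ is uniformly $p$-robust for a polynomial $p$, then $\mathrm{BALL}(\mathcal P)\in\mathrm{PSPACE}$.*

*Proof.* Fix a rational ball $\overline B(o,R_0)\subseteq X$. By convexity, $X$ contains the ball of radius $\varepsilon R_0$ around $(1-\varepsilon)f(x)+\varepsilon o$. By rounding inside this ball, we can generate an $O(\varepsilon)$-trajectory with $O(\log(1/\varepsilon))$ bits per new point, at polynomial cost per step.

Take $H$ with $\operatorname{diam}f^H(X)\le2^{-n-3}$. Compute points $x_t$ within $2^{-n-3}$ of $f^t(x)$, for $t\le H$. Accept iff some $x_t$ is within $\frac32 2^{-n}$ of $y$. This is correct, because after time $H$ the exact trajectory stays within $2^{-n-3}$ of $f^H(x)$.

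A $2^{-p(n+3)}$-trajectory provides the $x_t$, and Lemma 11 allows $H=2^{\mathrm{poly}(n)}$. ∎

Our main theorem is the converse, with very small $p$.

**Theorem 13** (Robust everywhere, and PSPACE-complete). *Let $\theta\in(0,1)$ be rational. In each of the following cases, there is a uniformly $p$-robust system $\mathcal P=(X,f)$ such that $\mathrm{BALL}(\mathcal P)$ is PSPACE-complete under polynomial time reductions.*

- *(a) $X$ is a rational box, $f$ is polynomial with rational coefficients, and $p(n)=O(n)$.*
- *(b) $X$ is a rational box, $f$ is $C^2$, and $p(n)\le(2+\theta)n+O(1)$.*
- *(c) $X$ is a rational box, $f$ is $C^1$, and $p(n)=n+O(n^\theta)$.*
- *(d) $X$ is a semi-algebraic body, $f$ is polynomial of degree 2 with rational coefficients, and $p(n)\le(2+\theta)n+O(1)$.*

Membership follows from Theorem 12. All four maps are damped Euler schemes for $Q$. The next two lemmas give their robustness, and the third gives their hardness.

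**Lemma 14.** *Assume that $f^t$ is $C(t+1)^\kappa$-Lipschitz for all $t$, with $\kappa\ge0$, and that $\operatorname{diam}f^{H_n}(X)\le2^{-n-1}$ for a non-decreasing sequence of integers $H_n\ge1$. Then the system is uniformly $p$-robust with $p(n)=n+(1+\kappa)\log_2H_n+O(1)$.*

*Proof.* For an $\varepsilon$-trajectory and $s\le t\le s+H_n$,
$$|x_t-f^{t-s}(x_s)|\le\sum_{s\le i<t}|f^{t-i-1}(x_{i+1})-f^{t-i-1}(f(x_i))|\le C\varepsilon H_n^{1+\kappa}.$$
This is at most $2^{-n-1}$ for $\varepsilon=2^{-p(n)}$. If $t\le H_n$, take $s=0$. Otherwise take $s=t-H_n$, and note that $f^{H_n}(x_s)$ and $f^t(x_0)$ both lie in $f^{H_n}(X)$. ∎

**Lemma 15.** *Let $0<\delta<1/(k+2)$ and $v_{t+1}=(J_t+L_t+E_t)v_t$, on vectors made of $k+1$ blocks. Assume that $J_t$ is block diagonal, that $L_t$ is strictly block lower triangular, and that*
$$|J_t|\le1,\qquad |L_t|\le C(t+1)^{\delta-1},\qquad |E_t|\le C(t+1)^{2\delta-2}.$$
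*Then $|v_t|=O((t+1)^{k\delta})\,|v_0|$.*

*Proof.* Expand $U(t,s)=(J_{t-1}+L_{t-1})\cdots(J_s+L_s)$. Terms with more than $k$ factors $L_i$ vanish. So
$$|U(t,s)|\le\sum_{j\le k}\Big(\sum_{i<t}|L_i|\Big)^j=O((t+1)^{k\delta}).$$
We have $v_t=U(t,0)v_0+\sum_{s<t}U(t,s+1)E_sv_s$. Hence $y_t=|v_t|/(t+1)^{k\delta}$ satisfies
$$y_t\le Cy_0+C\sum_{s<t}(s+1)^{(k+2)\delta-2}y_s.$$
The weights are summable, so the discrete Grönwall lemma gives $y_t=O(y_0)$. ∎

**Lemma 16.** *There is $c>0$, depending only on $Q$ and $\eta$, with the following property. Let $T,\xi$ be as in Theorem 8, let $a>0$, and let*
$$z_0=a\xi,\qquad z_{t+1}=(1-\mu_t)z_t+\tau_tQ(z_t),$$
*with $0\le\mu_t\le\frac12$ and $\tau_t>0$. Assume that $r_t=|z_t|$ is non-increasing and tends to $0$. Assume also that, whenever $r_t\ge a/4$,*
$$\tau_tr_t\le cT^{-k-1}\qquad\text{and}\qquad\frac1{4T}\le\lambda_t:=\frac{\mu_t}{\tau_tr_t}\le\frac4T.$$
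*If $w\in\mathcal L$, some $z_t$ is within $2\eta a$ of $\frac a2e_+$. If $w\notin\mathcal L$, every $z_t$ is at distance at least $a/4$ from $\frac a2e_+$.*

*Proof.* Put $\nu_t=z_t/r_t$, $\Delta_t=\tau_tr_t/(1-\mu_t)$ and $\sigma_t=\sum_{s<t}\Delta_s$. Then
$$z_{t+1}=(1-\mu_t)\,r_t\,(\nu_t+\Delta_tQ(\nu_t)).\tag{3}$$
While $r_t\ge a/4$, we have $\Delta_t\le2cT^{-k-1}$. Since $Q(\nu_t)\perp\nu_t$,
$$\ln\frac{r_t}{r_{t+1}}=\ln(1+\lambda_t\Delta_t)-\tfrac12\ln\big(1+\Delta_t^2|Q(\nu_t)|^2\big)=\lambda_t\Delta_t+O(\Delta_t^2).$$
For small $c$, this lies between $\Delta_t/(5T)$ and $5\Delta_t/T$.

*Claim: if $a/4\le r_t\le3a/4$, then $|\nu_t-e_w|\le2\eta$.*

Since $a\le r_0\le2a$, we have $\frac14\le\ln(r_0/r_t)\le3$. So $T/20\le\sigma_t\le15T$. By (3), $\nu_{s+1}=\varphi_{\Delta_s}(\nu_s)+O(\Delta_s^2)$ for $s<t$. Telescoping with (1) gives
$$|\nu_t-\varphi_{\sigma_t}(\nu_0)|\le C(1+\sigma_t)^k\sigma_t\max_{s<t}\Delta_s=O(c).$$
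This is at most $\eta$ for small $c$, and Theorem 8 proves the claim.

Suppose $w\in\mathcal L$, and take the first $t$ with $r_t\le a/2$. For small $c$, we have $r_t\ge\frac a2e^{-10c}\ge\frac a2-\eta a$. The claim then gives $|z_t-\frac a2e_+|\le2\eta a$.

Suppose $w\notin\mathcal L$. If $r_t\notin[a/4,3a/4]$, comparing norms gives distance at least $a/4$. Otherwise, the claim shows that the $e_+$ coordinate of $z_t$ is at most $2\eta a$, which gives the same bound. ∎

### A. The case of boxes

*Proof of Theorem 13 (a), (b), (c).* Let $m\ge2k+3$ be an integer and $h=1/(m+2)$. In the three cases, define $\omega$ on $(0,1]$ respectively by
$$\omega(r)=r,\qquad \omega(r)=r^{1/m},\qquad \omega(r)=\exp\big(1-(\ln(e/r))^\theta\big).$$
In each case, $\omega(1)=1$, $0\le r\omega'(r)\le\omega(r)$, and $\omega(r)\ln(e/r)$ is bounded. So $\omega$ is non-decreasing, $\omega(r)/r$ is non-increasing, and $r\le\omega(r)\le1$.

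Let $X=[-1/d,1/d]^d$. Write $r=|z|$, $\nu=z/r$, $\omega=\omega(r)$ and $\mu=h\omega^{m+1}$. Define $f(0)=0$ and
$$f(z)=(1-\mu)z+\frac{h\omega^m}{r}\,Q(z).$$

*Claim 1: $(X,f)$ is a system with the stated regularity.*

Each coordinate of $f(z)$ has modulus at most $(1-\mu)/d+h\omega^mr/d\le1/d$. So $f(X)\subseteq X$. For $z\ne0$,
$$Df(z)=(1-\mu)\mathrm{Id}+\frac{h\omega^m}{r}DQ(z)+b\,\nu^{\top}\tag{4}$$
for a vector $b$ with $|b|=O(\omega^m)$. This tends to $\mathrm{Id}$ as $z\to0$, so $f$ is $C^1$ and Lipschitz.

In case (a), take $m=2k+3$. Then $f(z)=(1-hr^{m+1})z+hr^{m-1}Q(z)$ is polynomial, as $m$ is odd. In case (b), $f(z)=z+hQ(z)-hr^{1+1/m}z$ is $C^2$ on $\mathbb R^d$.

Next, since $h^2\omega^{2m}\le h\mu$ and $\mu+h\le1$,
$$|f(z)|^2=r^2\big((1-\mu)^2+h^2\omega^{2m}|Q(\nu)|^2\big)\le r^2\big((1-\mu)^2+h\mu\big)\le r^2(1-\mu).\tag{5}$$
So, to evaluate $f$ within $2^{-q}$, we may return $0$ when $r\le2^{-q}$. Otherwise, the elementary functions in its definition can be evaluated in polynomial time.

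*Claim 2: every non-zero trajectory satisfies $(t+1)\,\omega(r_t)^{m+2}\le C$.*

By (5), $r_t$ is positive and non-increasing, and $r_t\le\exp(-th\,\omega(r_t)^{m+1}/2)$. Hence
$$th\,\omega(r_t)^{m+1}\le2\ln(1/r_t)=O(1/\omega(r_t)).$$

*Claim 3: $f^t$ is $C(t+1)^{k\delta}$-Lipschitz, where $\delta=2/(m+2)$.*

Let $v_{t+1}=Df(z_t)v_t$ along a non-zero trajectory. Add the scalar $s_t=\nu_t\cdot v_t$ as a first block. By (5), $|f(z)|=r(1-\mu)+G(z)$, where
$$G(z)=\frac{r\,h^2\omega^{2m}|Q(\nu)|^2}{\sqrt{(1-\mu)^2+h^2\omega^{2m}|Q(\nu)|^2}+1-\mu}.$$
The denominator is at least 1. Also $|D\nu|\le1/r$ and $r\omega'\le\omega$. Therefore $|\nabla G|=O(\omega^{2m})$.

The derivative of $r(1-\mu)$ with respect to $r$ lies in $[1-h(m+2),1]=[0,1]$. Call $\beta_t$ its value at $r_t$. As $s_{t+1}$ is the derivative of $|f|$ in the direction $v_t$,
$$s_{t+1}=\beta_ts_t+\nabla G(z_t)\cdot v_t.$$
In (4), the last term contributes $b\,s_t$ to $v_{t+1}$. So $(s_t,v_t)$ follows a recurrence of the form in Lemma 15:

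- The diagonal blocks are $\beta_t$ and $(1-\mu)\mathrm{Id}+(h\omega^m/r)A_i$. By skew-symmetry, the latter have squared norm at most $(1-\mu)^2+h^2\omega^{2m}\le1$.
- The strictly lower part is $O(\omega^m)$.
- The remaining part is $\nabla G=O(\omega^{2m})$.

Claim 2 gives $\omega(r_t)^m=O((t+1)^{\delta-1})$, and $m\ge2k+3$ gives $\delta<1/(k+2)$. Lemma 15 thus bounds $Df^t$ on $X\setminus\{0\}$. Claim 3 follows by continuity and convexity.

*Robustness.* By Claim 2, Lemma 14 applies with $H_n=O(\omega(2^{-n})^{-m-2})$ and $\kappa=k\delta$. It gives
$$p(n)=n+(m+2k+2)\log_2\frac1{\omega(2^{-n})}+O(1).$$
This is $O(n)$ in case (a), and $n+O(n^\theta)$ in case (c). In case (b), it is $(2+(2k+2)/m)n+O(1)$, and we take $m\ge(2k+2)/\theta$.

*Hardness.* Given $w$, compute $a=2^{-j}\le1/(2d)$ and an integer $T$ with
$$1\le T\omega(a)\le2,\qquad T\ge T_0,\qquad(4/T)^m\le cT^{-k-1}.$$
In all three cases, some $j=\mathrm{poly}(|w|)$ works. We have $a\xi\in X$.

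Along the trajectory of $a\xi$, we have $\lambda_t=\omega(r_t)$ and $\tau_tr_t=h\omega(r_t)^m$. For $a/4\le r\le2a$, we have $\omega(a)/4\le\omega(r)\le2\omega(a)$. So Lemma 16 applies. The input $(a\xi,\ \frac a2e_+,\ j+4)$ is positive if $w\in\mathcal L$, and negative otherwise. ∎

### B. The case of quadratic maps

Here the damping is an extra variable. The shape of the domain prevents it from being too small.

*Proof of Theorem 13 (d).* Take an integer $m\ge\max(k+2,(k+1)/\theta)$. Put $\gamma=1/m$ and $h=\gamma/4$. Define
$$X=\{(\rho,z):|z|^{1+\gamma}\le\rho\le1\},\qquad f(\rho,z)=\big((1-h\rho)\rho,\ (1-h\rho)z+hQ(z)\big).$$
The set $X$ is a semi-algebraic body. Write $f(\rho,z)=(\rho^+,z^+)$.

*Invariance.* On $X$ we have $|z|^2\le\rho$. So
$$|z^+|^2\le|z|^2\big((1-h\rho)^2+h^2\rho\big)\le|z|^2e^{-2(1-h)h\rho}.\tag{6}$$
Now $(1+\gamma)(1-h)\ge1+h$ and $e^{-(1+h)h\rho}\le1-h\rho$. Hence $|z^+|^{1+\gamma}\le\rho^+$, and $f(X)\subseteq X$.

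*Robustness.* If $\rho>0$, then $1/\rho^+\ge1/\rho+h$. So $\rho_t\le1/(1+ht)$, and $|z_t|=O((t+1)^{\delta-1})$ with $\delta=1/(m+1)$.

With $\rho$ as first block, $Df$ is block lower triangular. Its diagonal blocks are $1-2h\rho$ and $(1-h\rho)\mathrm{Id}+hA_i$. They have norm at most 1, by the computation in (6). Its strictly lower part is $O(|z|)$. So Lemma 15 applies with $E_t=0$. Lemma 14, with $H_n=O(2^{(1+\gamma)n})$, gives
$$p(n)=n+(1+k\delta)(1+\gamma)n+O(1)=\Big(2+\frac{k+1}m\Big)n+O(1).$$

*Hardness.* Take an integer $T\ge\max(T_0,1/\eta)$ and $a=2^{-j}\le\min((4T)^{-m},cT^{-k-1})$, both of polynomial size. Then $x=(a/T,a\xi)$ is in $X$. Along its trajectory,
$$\mu_t=h\rho_t,\qquad \tau_tr_t=hr_t\le a,\qquad \lambda_t=\rho_t/r_t.$$
We have $\frac1{2T}\le\lambda_0\le\frac1T$. By (3), $\lambda_te^{-\Delta_t^2/2}\le\lambda_{t+1}\le\lambda_t$, where $\Delta_t^2\le4h^2r_t^2\le4h^2\rho_t$.

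If $r_t\ge a/4$, then (6) gives $h\sum_{s<t}\rho_s\le2\ln8$. Hence $\lambda_t\ge8^{-4h}\lambda_0\ge\lambda_0/2$, since $m\ge3$. So Lemma 16 applies. As $\rho_t\le\eta a$, the input $(x,\ (0,\frac a2e_+),\ j+4)$ is positive if $w\in\mathcal L$, and negative otherwise. ∎

The four systems do not depend on $\eta$, which can be arbitrarily small. So they remain hard if the factor 2 in Definition 10 is replaced by any larger constant, or if the sup norm is used as in [7].

## VI. Relating robustness to polynomial time

**Theorem 17** (Small loss of precision ⇒ PTIME). *Let $\mathcal P=(X,f)$ be a uniformly $p$-robust system. Then $\mathrm{BALL}(\mathcal P)\in\mathrm{PTIME}$ in each of these cases:*

1. *$p(n)=n+O(\log n)$.*
2. *$f$ is $C^2$ on a neighbourhood of $X$, and $2n-p(n)$ is not bounded above.*
3. *$X$ is a box and $f$ is a continuous PAM, that is, $f$ is continuous and is affine on each of finitely many convex polyhedra covering $X$.*

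*Proof.* In case 1, Lemma 11 gives a polynomial horizon $H$. The algorithm of Theorem 12 then runs in polynomial time.

In the other cases, put the fixed point at the origin. We will find $s$ such that
$$|f^s(x)|\le|x|/2\quad\text{for all }x\in X\text{ near }0.\tag{7}$$
With Lemma 11, this gives uniform exponential convergence, and hence a horizon $H=O(n)$. Over this horizon, an $\varepsilon$-trajectory deviates by at most $\varepsilon H\Lambda^H$. So $\varepsilon=2^{-O(n)}$ suffices, and the same algorithm is polynomial.

Case 2. Let $A=Df(0)$ and
$$G_T=\max\Big\{\Big|\sum_{t<T}A^{T-1-t}u_t\Big|\ :\ |u_t|\le1\text{ for all }t\Big\}.$$
Put $\varepsilon=2^{-p(n)}/\max(1,\operatorname{diam}X)$. For any points $y_t\in X$, the sequence
$$x_0=0,\qquad x_{t+1}=(1-\varepsilon)f(x_t)+\varepsilon y_t$$
is a $2^{-p(n)}$-trajectory. So $|x_t|\le2^{-n}$. Since $\varepsilon\le2^{-n}$, Taylor's formula gives
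$$x_{t+1}=Ax_t+\varepsilon y_t+O(4^{-n}).$$
Let $\overline B(o,R_0)\subseteq X$, and let $(u_t)$ attain $G_T$. Take the two sequences $y_t=o\pm R_0u_t$ and subtract the resulting trajectories. We get
$$2R_0\varepsilon\,G_T\le2^{1-n}+C4^{-n}G_T.$$
By hypothesis, some $n$ satisfies $C4^{-n}\le R_0\varepsilon$. So $G_T$ is bounded independently of $T$.

Choosing the $u_t$ to be one basis vector with suitable signs shows that each entry of $A^t$ is absolutely summable in $t$. Thus $|A^s|\le1/4$ for some $s$, and (7) follows.

Case 3. The map $f$ is linear on each closed piece containing $0$, and the other closed pieces are at positive distance from $0$. So $f(\lambda x)=\lambda f(x)$ for $0\le\lambda\le1$ and $x$ near $0$. By (2), trajectories that start close enough to $0$ stay in this neighbourhood. Hence, for some $R>0$, we have $f^t(\lambda x)=\lambda f^t(x)$ for all $t$ whenever $|x|\le R$.

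Since $X$ is a box, we can take $R$ so small that each point of $X\cap\overline B(0,R)$ has the form $\lambda x$, with $x\in X$, $|x|=R$ and $0\le\lambda\le1$. Lemma 11 gives $s$ with $f^s(X)\subseteq\overline B(0,R/2)$. This proves (7). ∎

**Corollary 18** (The threshold is $2n$). *Assume $\mathrm{PTIME}\ne\mathrm{PSPACE}$. Consider the constants $c\ge1$ for which some uniformly $(cn+O(1))$-robust system has a PSPACE-complete ball problem. Their infimum is exactly 2 for polynomial maps on bodies, for quadratic maps on bodies, and for $C^2$ maps on boxes.*

*Proof.* Combine Theorem 13 (b) and (d) with case 2 of Theorem 17. ∎

## VII. Continuous time systems

Let $z'=F(z)$ be an ODE whose forward flow $\Phi_t$ preserves $X$. An $\varepsilon$-trajectory is now an absolutely continuous path in $X$ with $|x'-F(x)|\le\varepsilon$ almost everywhere. Definitions 9 and 10 apply with $\Phi_t$ in place of $f^t$.

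**Theorem 19** (Cubic ODEs robust everywhere ⇔ PSPACE). *A language is in PSPACE iff it reduces in polynomial time to the ball problem of a uniformly $O(n)$-robust ODE of degree 3, with rational coefficients, on a forward invariant rational box. One such ODE serves for all languages.*

*Proof.* (⇒) Take $F(z)=Q(z)-|z|^2z$ on $X=[-1/d,1/d]^d$. Since $|Q(z)|\le|z|^2/d$, the field never points outwards on a face, so $X$ is forward invariant. The norm satisfies $r'=-r^3$. Hence $r(t)\le(2t)^{-1/2}$.

For a solution $v$ of the variational equation, put $s=z\cdot v$. Then
$$s'=-4r^2s,\qquad v'=(DQ(z)-r^2\mathrm{Id})v-2sz.$$
This system is triangular with $k+1$ blocks. Its diagonal blocks do not increase norms, and its coefficients are bounded. As for (1), we get $|D\Phi_t|\le C(1+t)^k$ on $X$.

Along an $\varepsilon$-trajectory, the derivative of $\Phi_{t-u}(x(u))$ with respect to $u$ is $D\Phi_{t-u}(x(u))\,(x'(u)-F(x(u)))$. So, for $u\le t$,
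$$|x(t)-\Phi_{t-u}(x(u))|\le C\varepsilon(1+t-u)^{k+1}.$$
The last step of the proof of Lemma 14, with $H_n=O(4^n)$, gives $p(n)=(2k+3)n+O(1)$.

For hardness, take $T=2^j\ge\max(T_0,2d)$ and $a=1/T$, and start from $a\xi$. The direction $\nu=z/r$ satisfies $\nu'=rQ(\nu)$, and $(1/r)'=r$. So
$$\nu(t)=\varphi_\sigma(\xi/|\xi|)\quad\text{with }\sigma=1/r(t)-1/r(0).$$
When $a/4\le r\le3a/4$, we have $T/3\le\sigma\le4T$, and so $|\nu-e_w|\le\eta$. As in Lemma 16, the input $(a\xi,\ \frac a2e_+,\ j+4)$ is positive if $w\in\mathcal L$, and negative otherwise.

(⇐) Let $\tau=2^{-p(n+2)-c'}$, for a large integer constant $c'$. From $x_i$, obtain $x_{i+1}$ by projecting $x_i+\tau F(x_i)$ onto the box and rounding to a grid of the box of mesh $\Theta(\tau^2)$. Since $\Phi_\tau(x_i)\in X$, this moves the point by $O(\tau^2)$.

The polygon through the $x_i$, run with time step $\tau$, is therefore an $O(\tau)$-trajectory. For large $c'$, it stays within $2^{-n-2}$ of the exact trajectory, and its edges have length at most $2^{-n-2}$.

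The rule is deterministic on $2^{O(p(n+2))}$ grid points. So every vertex of the polygon appears within that many steps. Accept iff some vertex is within $\frac32 2^{-n}$ of $y$. This is correct and uses polynomial space. ∎

## VIII. Analog complexity under uniform robustness

The characterization of PSPACE by precision in [7] thus holds, for the ball problem, with polynomial dynamics on a compact domain and with robustness at every point. For maps, the passage from PTIME to PSPACE occurs while $p$ is still linear.

Some questions remain. We do not settle the endpoint $p(n)=2n+O(1)$ for $C^2$ maps, nor the best linear constant for polynomial maps on a box. Our dimension is a fixed but large constant. Finally, our initial points are computed by a polynomial time reduction. We do not know whether uniform robustness can be combined with an input encoding as simple as the one asked for in [7].
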